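# Nonstationary Covariance Functions without Scale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Paciorek and Schervish (2003) show that an isotropic correlation function which is positive definite in every dimension can be made nonstationary by attaching a positive definite matrix to each input. Their proof rests on Schoenberg's representation of the correlation as a scale mixture of Gaussians. We give a short, complete proof that uses no representation theorem. We fix the inputs and weights and ask which correlation function makes the quadratic form smallest. A perturbation built from one extra coordinate shows that the minimum is attained by a squared exponential, where the form is the integral of a square, or by a limit of squared exponentials. The background needed is the compactness of a product of closed intervals and the distribution of a difference of independent normal vectors. The correlation need not be continuous, and the matrices may vary arbitrarily.

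## The Problem of Positive Definiteness

A Gaussian process can adapt to local behavior if its correlation scale depends on the input. Simply substituting a variable scale into a stationary formula, however, can destroy positive definiteness. Theorem 1 of Paciorek and Schervish (2003), taken from Paciorek (2003), gives a substitution that preserves it. For the squared exponential, checking this takes one Gaussian integral. The difficulty lies in passing to a general correlation function, and that is the step we simplify.

## Earlier Approaches

- The proofs we know all integrate the squared exponential case against a mixing measure.
  - Paciorek (2003) and Paciorek and Schervish (2003) obtain the measure from Schoenberg (1938). This is their only use of the hypothesis on the correlation.
  - Dunlop et al. (2018) follow the same route and add strict positive definiteness.
  - Anderes and Stein (2011) start from a mixture and let the smoothness vary as well.
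- Schoenberg's theorem has several short derivations from other substantial theorems. We compare these with our argument after the proof.
- We borrow three ideas.
  - **An extra coordinate.** Doubling a point set in a new direction is used in finite-difference proofs of Schoenberg's theorem (Wendland 2005, Theorem 7.13). Kühn and Schilling (2018) trace these proofs to Harzallah, Kuelbs, and Wells and Williams.
  - **Extremal functions are multiplicative.** This principle underlies Choquet's proof of Bernstein's theorem (see Phelps 2001), the semigroup theory of Berg, Christensen, and Ressel (1976), and Olshanski's approach to Schoenberg-type theorems (see Faraut 2008; Damase and Pascoe 2026). The work closest to ours in method is Christensen and Ressel (1978), on the Hilbert sphere. Minimizing at an extreme point (Bauer's principle) and locating one with a strictly convex function are standard devices, which we carry out directly.
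  - **Kernel convolution.** The Gaussian integral in Step 3 is that of Higdon, Swall, and Kern (1999) and Paciorek (2003).
- Our contribution is to combine these ideas in a direct argument about a single quadratic form, with the perturbation (1) below in place of a representation theorem.

## Stationary Correlation Functions

As in the source paper, *positive definite* means that all finite quadratic forms are nonnegative. It is convenient to work with squared distances.

- Call $f:[0,\infty)\to\mathbb R$ *valid* if
$$\sum_{k,l} b_kb_l\,f(\|y_k-y_l\|^2)\ge 0$$
for every finite list of points $y_k$, in a Euclidean space of any dimension, and all real weights $b_k$.
- Nonnegative linear combinations of valid functions are valid. Taking two points with weights $1,\pm1$ shows that $|f(t)|\le f(0)$.
- Let $\mathcal F$ be the set of valid functions with $f(0)=1$, under the topology of pointwise convergence. Each defining condition is closed, so $\mathcal F$ is a closed subset of $[-1,1]^{[0,\infty)}$. It is therefore compact by Tychonoff's theorem.

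## The Nonstationary Covariance

Let $\Sigma(\cdot)$ be any map from $\mathbb R^P$ to the symmetric $P\times P$ matrices with positive eigenvalues. For inputs $x_i,x_j$, write $\Sigma_i=\Sigma(x_i)$ and

$$\Sigma_{ij}=\frac{\Sigma_i+\Sigma_j}{2},\qquad Q_{ij}=(x_i-x_j)^T\Sigma_{ij}^{-1}(x_i-x_j),\qquad c_{ij}=\frac{|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}}{|\Sigma_{ij}|^{1/2}}.$$

- **Theorem 1** (Paciorek 2003). Let $R:[0,\infty)\to\mathbb R$ satisfy $R(0)=1$, and suppose that $R(\|y-y'\|)$ is positive definite in every dimension. Then, for every $P$ and every such $\Sigma(\cdot)$,
$$R^{NS}(x_i,x_j)=c_{ij}\,R\big(\sqrt{Q_{ij}}\big)$$
is positive definite on $\mathbb R^P$.

- **Corollary** (compare Dunlop et al. 2018, Proposition 1). If, in addition, $R$ is not constant, then the matrix $\big(R^{NS}(x_i,x_j)\big)$ is nonsingular for any distinct inputs $x_1,\dots,x_n$.

## Proof of Theorem 1

Fix inputs $x_1,\dots,x_n$ and real weights $a_1,\dots,a_n$, and define the continuous linear functional

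$$L(f)=\sum_{i,j}a_ia_j\,c_{ij}\,f(Q_{ij}).$$

By hypothesis, $f_0(t)=R(\sqrt t)$ belongs to $\mathcal F$. It suffices to show that the minimum of $L$ on $\mathcal F$ is nonnegative.

**Step 1: Perturb in both directions.** Let $f\in\mathcal F$ and $h\ge0$.

- Given points $y_k$ and weights $b_k$, place weight $b_k$ at $(y_k,0)$ and weight $\pm b_k$ at $(y_k,\sqrt h)$, with the same sign for all $k$. Validity of $f$ gives
$$2\sum_{k,l}b_kb_l\Big[f(\|y_k-y_l\|^2)\pm f(\|y_k-y_l\|^2+h)\Big]\ge0.$$
Thus both functions $t\mapsto f(t)\pm f(t+h)$ are valid.

- Put $d_h(t)=\tfrac12\big[f(t+h)-f(t)f(h)\big]$. Then
$$f(t)\pm d_h(t)=\tfrac12\big[f(t)\pm f(t+h)\big]+\tfrac12\big[1\mp f(h)\big]f(t).\tag{1}$$
The right side is a nonnegative combination of valid functions, and $d_h(0)=0$. Hence $f\pm d_h\in\mathcal F$.

**Step 2: Identify a worst case.** Let $T=\{t_1,t_2,\dots\}$ consist of the nonnegative rational multiples of $1$ and of the numbers $Q_{ij}$. Set

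$$V(f)=\sum_{m\ge1}2^{-m}f(t_m)^2.$$

The series converges uniformly on $\mathcal F$, so $V$ is continuous there. By compactness, we can choose, among the minimizers of $L$ on $\mathcal F$, a function $f$ with the largest $V$.

- Fix $h\ge0$. The two numbers $L(f\pm d_h)$ are at least $L(f)$ and average to $L(f)$. So $f\pm d_h$ are also minimizers, and
$$V(f)\ge\tfrac12\big[V(f+d_h)+V(f-d_h)\big]=V(f)+V(d_h).$$
Therefore $d_h$ vanishes on $T$, that is,
$$f(t+h)=f(t)f(h)\qquad(t\in T,\ h\ge0).\tag{2}$$

- For $t\in T$, (2) gives $f(t)=f(t/2)^2\ge0$. Since $f(h)\le1$, it also shows that $f$ is nonincreasing on $T$. Put $q=f(1)\in[0,1]$. For positive integers $k,m$, (2) yields $f(k/m)=f(1/m)^k=q^{k/m}$. Squeezing between rationals gives $f(t)=q^t$ on $T$, with $0^0=1$. Thus
$$\min_{\mathcal F}L=\sum_{i,j}a_ia_j\,c_{ij}\,q^{Q_{ij}}.\tag{3}$$

**Step 3: Check the worst case.** The right side of (3) is continuous in $q\in[0,1]$, so it is enough to prove it nonnegative for $q=e^{-w}$ with $w\ge0$.

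- Let $k_i$ be the density of $N(\sqrt w\,x_i,\ \Sigma_i/4)$. The difference of independent draws from $k_i$ and $k_j$ has distribution $N(\sqrt w\,(x_i-x_j),\ \Sigma_{ij}/2)$. Evaluating its density at zero gives
$$\int_{\mathbb R^P}k_i(u)k_j(u)\,du=\pi^{-P/2}\,|\Sigma_{ij}|^{-1/2}\,e^{-wQ_{ij}}.$$

- Consequently,
$$\sum_{i,j}a_ia_j\,c_{ij}\,e^{-wQ_{ij}}=\pi^{P/2}\int_{\mathbb R^P}\Big(\sum_i a_i|\Sigma_i|^{1/4}k_i(u)\Big)^2du\ \ge\ 0.\tag{4}$$

This proves Theorem 1. ∎

## Proof of the Corollary

Suppose that the inputs are distinct, the weights are not all zero, and $L(f_0)=0$. The preceding proof shows that $f_0$ then minimizes $L$. Since $R$ is not constant, $f_0(s)<1$ for some $s>0$.

- Repeat Step 2 with the nonnegative rational multiples of $s$ added to $T$. Before maximizing $V$, keep only those minimizers of $L$ with the smallest $f(s)$. Evaluation at $s$ is linear, so the averaging argument keeps $f\pm d_h$ in this smaller compact set. We obtain a $q$ for which (3) is zero and $q^s\le f_0(s)<1$.
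- If $q=0$, the right side of (3) equals $\sum_i a_i^2>0$, a contradiction.
- If $0<q<1$, then (4) forces $\sum_i a_i|\Sigma_i|^{1/4}k_i\equiv0$. The $k_i$ have distinct means, so $p_{ij}=\log(k_i/k_j)$ is a nonconstant polynomial for $i\ne j$. Choose $v$ at which the nonzero polynomial $\prod_{i<j}\big(p_{ij}(v)-p_{ij}(0)\big)$ does not vanish. For $i\ne j$, the ratio $k_i(rv)/k_j(rv)$ then tends to $0$ or $\infty$ as $r\to\infty$. Among the terms with $a_i\neq0$, one dominates all the others, so the sum cannot vanish identically. ∎

## Comparison of Proofs

Every route below ends with the Gaussian integral of Step 3. They differ in what is needed to reach it. The first three establish Schoenberg's representation and then integrate over the mixing measure (see Kühn and Schilling 2018 for a survey).

| Route to the squared exponential | Results used |
|---|---|
| Ressel (1976) | Bochner's theorem; solution of the Hausdorff moment problem |
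| Wendland (2005) | Characterization of complete monotonicity by differences of all orders; Bernstein's representation theorem |
| Khoshnevisan (2005), found earlier by Kelker and by Kingman | Bochner's theorem; Kolmogorov's extension theorem; de Finetti's theorem; the law of large numbers |
| Steps 1 and 2 | Compactness of a product of closed intervals |

Steps 1 and 2 are the whole reduction. They use one shift of $f$ and the identity $(a+b)^2+(a-b)^2=2a^2+2b^2$. They involve no measure theory, Fourier analysis, or higher differences, and they do not invoke the Krein–Milman or Choquet theorems.

## Conclusions

We have proved the Paciorek–Schervish theorem in full by examining the least favorable correlation function for a given quadratic form. The proof covers the Matérn family, and it also covers correlations with a nugget, since continuity of $R$ is never used.

If Schoenberg's theorem is taken for granted, the original deduction is already brief. The simplification here is that this theorem, which carries the difficulty, is replaced together with its prerequisites by two short steps. We do not address the source paper's separate result on the differentiability of sample paths.
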